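\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\M}{\mathcal{M}}

\title{Model RB of Large Arity Needs Nearly Exhaustive\\
Resolution Proofs in the Order Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model RB is a random CSP model with $n$ variables, domain size $d=n^\alpha$ and
constraints of arity $k$, whose satisfiability threshold is known exactly. At
$\rho>1$ times the threshold density, plain backtracking refutes almost every
instance within $d^{(\gamma+o(1))n}$ steps, where
$\gamma=(1-\frac1k)(k\rho)^{-1/(k-1)}$. We ask how much of this work can be
saved by learning. It is proved that for almost every instance, all nogood
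refutations and all resolution refutations of the order encoding have length at
least $d^{(k^{-1/(k-1)}\gamma-o(1))n}$. The shape, depth and memory of the
refutation are unrestricted. For fixed $\rho$ the exponent tends to $1$ as $k$
grows, so these proofs are nearly as long as exhaustive search. The same bound
holds for the direct encoding when derived clauses have $o(nd^{1-1/k})$ positive
literals. For much larger domains, $\ln d=\omega(n^2)$, we determine the
exponent of nogood refutations exactly: it is $\gamma$.
\end{abstract}

\section{Introduction}

The study of phase transitions in search problems began with the observation of
Cheeseman, Kanefsky and Taylor (1991) that the most difficult random instances
lie near the satisfiability threshold. Xu and Li (2000) introduced Model RB, a
random constraint satisfaction problem (CSP) with $n$ variables and domain size
$d=n^\alpha$, and located its threshold exactly under mild conditions on the
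parameters. They ended by asking whether hard instances remain frequent as $n$
grows. The model has since become a standard source of benchmarks (Xu,
Boussemart, Hemery, \& Lecoutre, 2007). Xu and Zhou (2023) have argued that a
variant of it requires exhaustive search, that is, about $d^n$ steps.

For complete solvers, the usual way to prove hardness is through resolution,
which underlies both nogood learning (Mitchell, 2003) and clause learning
(Beame, Kautz, \& Sabharwal, 2004). Mitchell (2002) and Molloy and Salavatipour
(2007) obtained exponential lower bounds for random CSPs with fixed domains. For
the direct encoding of Model RB, Xu and Li (2006) proved the bound
$2^{\Omega(n)}$ for tree-like resolution and the bound $2^{\Omega(n/d)}$ for
general resolution. Both are far below $d^n=2^{\alpha n\log_2 n}$.

Lower bounds that approach exhaustive search have mostly been confined to
restricted proofs. For formulas of large constant width in $N$ Boolean
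variables, Pudl\'ak and Impagliazzo (2000) obtained $2^{(1-\varepsilon)N}$ for
tree-like resolution. Beck and Impagliazzo (2013) extended this to regular
resolution, and obtained $(3/2)^{(1-\varepsilon)N}$ for general resolution. For
clique formulas, which are CSPs with large domains, bounds of the right order in
the exponent are known in several settings (Lauria, Pudl\'ak, R\"odl, \& Thapen,
2017; Atserias et al., 2021; Atserias, 2026). These do not determine the
constant in the exponent.

In this paper we show that, for large arity, Model RB forces a nearly exhaustive
search even on solvers with unlimited learning. More precisely, fix a density
ratio above the threshold and a number $\varepsilon>0$. If $k$ is large enough,
then for almost every instance all resolution refutations of the order encoding
have length at least $d^{(1-\varepsilon)n}$, and so do all nogood refutations.
For every $k\ge2$, our exponent is within a factor $k^{1/(k-1)}\le 2$ of the one
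achieved by chronological backtracking. Moreover, when $\ln d=\omega(n^2)$ we
remove this factor for nogood refutations, so that in this regime nogood
learning does not improve the exponent at all.

The results have limits. For constant $\alpha$ we do not find the exact
exponent. For the direct encoding we need a bound on the number of positive
literals in a clause. Finally, exhaustive search here means $d^n$ steps. The
order encoding has about $nd$ Boolean variables, so we do not obtain a bound of
the form $2^{(1-\varepsilon)N}$.

\section{Definitions and Notations}

Let $[d]=\{0,\dots,d-1\}$. An instance of Model RB has variables
$x_1,\dots,x_n$ with domain $[d]$, where $d=n^\alpha$. We identify a variable
with its index. There are $m=rn\ln n$ independent constraints, each generated in
two steps:

\medskip
\noindent{\em Step 1. Choose a uniformly random set of $k$ variables, the scope.\\
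Step 2. Choose a uniformly random set of $(1-p)d^k$ compatible tuples for the
scope.}
\medskip

\noindent All quantities are rounded to integers, and $q=1-p+o(1)$ denotes the
resulting fraction of compatible tuples. Put
\[
r_{cr}=-\frac{\alpha}{\ln(1-p)},\qquad \rho=\frac r{r_{cr}},\qquad
\lambda=\frac{\ln d}{\ln(1/q)} .
\]
Then $q^\lambda=1/d$ and $m=(\rho+o(1))n\lambda$. An event holds {\em with high
probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

For a set $U$ of variables, $e(U)$ is the number of constraints whose scope lies
inside $U$. For $i\notin U$ we write $U+i$ for $U\cup\{i\}$ and put
$\deg(i,U)=e(U+i)-e(U)$. A {\em partial solution} on $U$ is an assignment to $U$
that satisfies all constraints inside $U$.

We consider three standard encodings into SAT (Walsh, 2000; Tamura, Taga,
Kitagawa, \& Banbara, 2009). The {\em order encoding} has a Boolean variable for
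each statement $x_i\le a$. The {\em direct encoding} has one for each statement
$x_i=a$. The {\em log encoding} has one for each binary digit of $x_i$. Each
encoding has domain clauses, which say that the Boolean variables of $x_i$
describe a value in $[d]$, and one clause for each incompatible tuple. A
resolution refutation may use weakening, and its {\em length} is its number of
clauses. All three encodings are covered by the following notion.

\begin{definition}
A box is a set $B=A_1\times\dots\times A_n\subseteq[d]^n$, and the sets $A_i$ are
its sides. A box is initial if it is empty or if there is a constraint that all
its points violate. A box refutation is a sequence of boxes ending with $[d]^n$
in which every box $B$ is initial or is derived on some variable $i$. The latter
means that for each $a\in A_i$ the slice $\{\sigma\in B:\sigma_i=a\}$ is
contained in an earlier box.
\end{definition}

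In each encoding, every Boolean variable is a function of a single $x_i$. Hence
the assignments that falsify a clause form a box, and the clauses of the
encoding give initial boxes. In a resolution step on a Boolean variable of
$x_i$, every slice of the resolvent falsifies one of the two premises. Thus a
resolution refutation is a box refutation of the same length. This remains true
if the encoding is enlarged by clauses that follow from single constraints, such
as support clauses.

\begin{definition}
A nogood refutation is a box refutation in which every side is a single value or
the whole domain. Its boxes are identified with partial assignments, called
nogoods.
\end{definition}

This includes nogood resolution (Mitchell, 2003), which models backtracking on
the values of a variable, with backjumping, dynamic ordering, restarts and
unlimited nogood recording.

\section{Main Results}

Throughout, $k\ge2$, $0<p<1$ and $\rho>1$ are constants, and
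\begin{equation}
\gamma=\Big(1-\frac1k\Big)(k\rho)^{-1/(k-1)},\qquad
\gamma'=k^{-1/(k-1)}\gamma=\Big(1-\frac1k\Big)(k^2\rho)^{-1/(k-1)} .
\end{equation}
The binary entropy function is denoted by $h$.

\begin{theorem}
Let $\alpha>0$ and $\varepsilon>0$ be constants, and let $s=s(n)=o(n)$. Then
w.h.p.\ the following statements hold.
\begin{enumerate}
\item[(a)] Every resolution refutation of the order encoding, and every nogood
refutation, has length at least $d^{(\gamma'-\varepsilon)n}$.
\item[(b)] The same bound holds for every resolution refutation of the direct
encoding such that, in each clause, at most $s$ of the variables $x_i$ have more
than $d^{1-1/k}$ positive literals.
\item[(c)] If $k\ge8$, every resolution refutation of the log encoding has length
at least $d^{(\gamma''-\varepsilon)n}$, where
$\gamma''=\big(\log_2\frac32-h(\frac1k)\big)(k^2\rho)^{-1/(k-1)}$.
\end{enumerate}
\end{theorem}

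The condition in (b) holds, for a suitable $s$, whenever the derived clauses
have $o(nd^{1-1/k})$ positive literals.

\begin{theorem}
Let $\alpha>0$ be a constant. Then w.h.p.\ chronological backtracking refutes the
instance within $d^{(\gamma+o(1))n}$ steps. It yields tree-like refutations of at
most this length of every kind named in Theorem 1.
\end{theorem}

Expanding (1) for large $k$ gives the following.

\begin{corollary}
Fix $\alpha$, $p$ and $\rho$. For each large constant $k$, w.h.p.\ the shortest
resolution refutation of the order encoding has length $d^{(1-c)n}$ with
\[
\frac{\ln k-O(1)}{k}\le c\le\frac{2\ln k+O(1)}{k},
\]
where the implied constants depend only on $\rho$. The same is true of nogood
refutations.
\end{corollary}

In the last theorem $\alpha$ grows with $n$, and $r=\rho\, r_{cr}$ grows with it.

\begin{theorem}
Suppose that $\ln d/n^2\to\infty$. Then w.h.p.\ the shortest nogood refutation
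has length $d^{(\gamma+o(1))n}$.
\end{theorem}

\section{Proof of Theorem 1 and Theorem 2}

We begin with Theorem 2. It is a count of partial solutions of the kind made by
Williams and Hogg (1994). Let $\varphi(t)=t-\rho t^k$. This function has its
maximum $\gamma$ at $t=(k\rho)^{-1/(k-1)}$, and $\varphi(1)<0$. By Hoeffding's
inequality, w.h.p.
\[
e(\{1,\dots,j\})=\big(\rho(j/n)^k+o(1)\big)n\lambda
\quad\mbox{for all } j\le n .
\]
Given such scopes, the expected number of partial solutions on $\{1,\dots,j\}$ is
$d^{(\varphi(j/n)+o(1))n}$. By the Markov inequality, w.h.p.\ there is no
solution and the backtracking tree has at most $d^{(\gamma+o(1))n}$ nodes. These
nodes form a nogood refutation. In each encoding, the clause that excludes a node
follows from the clauses that exclude its children, and the domain clauses, in
$O(d)$ steps. In the direct encoding the intermediate clauses have positive
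literals of only one variable. Hence Theorem 2 is proved. The same argument gives
the upper bound in Theorem 3.

The proof of Theorem 1 combines a random restriction with a width bound,
following Beame and Pitassi (1996). Restrictions that gain a polynomial factor
for each unit of width were used by Atserias, Lauria and Nordstr\"om (2016) and
by Lauria et al.\ (2017). The key point in Model RB is that every domain can be
cut down to about $d^{1/k}$ values while the width stays close to
$(k^2\rho)^{-1/(k-1)}n$. For large $k$ this is almost $n$.

We first record a concentration bound. An {\em entry} is a pair consisting of a
constraint and a tuple for its scope.

\begin{lemma}
Fix the scopes. Given pairwise disjoint sets of entries, let $X$ be the number of
these sets in which all entries are compatible. For $0<\xi\le1$ and $M\ge E(X)$,
\[
\Pr\big(X\le(1-\xi)E(X)\big)\le e^{-\xi^2E(X)/3},\qquad
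\Pr\big(X\ge(1+\xi)M\big)\le e^{-\xi^2M/3}.
\]
\end{lemma}

\begin{proof}
The indicators of a uniformly random subset of fixed size are negatively
associated. This property is preserved by combining independent families and by
taking increasing functions of disjoint sets of variables (Joag-Dev \& Proschan,
1983). The Chernoff bounds hold for sums of negatively associated indicators
(Dubhashi \& Ranjan, 1998).
\end{proof}

For the rest of this section fix $0<t<(k^2\rho)^{-1/(k-1)}$, and choose constants
$g_0$ and $0<\zeta\le g_0$ such that
\begin{equation}
k\rho t^{k-1}<g_0<g_1:=g_0+\zeta<\frac1k .
\end{equation}

A {\em context} $c$ of the variable $i$ consists of at most $g_1\lambda$
constraints containing $i$, together with an assignment to the other variables in
their scopes. Let $N(c)$ be the set of values of $i$ that satisfy these
constraints. Sets of this kind were also studied by Li, Liu and Xu (2008). There
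are $e^{O(\ln^2n)}$ contexts, and a given value lies in $N(c)$ with probability at
least $q^{g_1\lambda}=d^{-g_1}$. Let $\mathcal S$ be any fixed family of at most
$d^2$ subsets of $[d]$, each of size at least $\frac12d^{1/k}$. Since
$d^{1/k-g_1}$ is a positive power of $n$, Lemma 1 and a union bound show that
w.h.p.
\begin{equation}
|A\cap N(c)|\ge\tfrac12|A|\,d^{-g_1}>0
\quad\mbox{for all } A\in\mathcal S \mbox{ and all contexts } c .
\end{equation}

The next lemma concerns only the scopes.

\begin{lemma}
There is a constant $\delta>0$ such that w.h.p.\ the following statements hold.
\begin{enumerate}
\item[(i)] If $U,Y$ are disjoint, $|U|\le tn+k$ and $|Y|=\lceil\delta n\rceil$,
then $e(U\cup Y)-e(U)\le g_0\lambda|Y|$.
\item[(ii)] If $|Y|\le2\delta n$, then at most $\zeta\lambda|Y|/k$ constraints
have two or more variables in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A random scope meets $Y$ and lies inside $U\cup Y$ with probability at most
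$|Y|\frac kn\big(\frac{|U\cup Y|}n\big)^{k-1}$. So $e(U\cup Y)-e(U)$ is binomial
with mean at most $(k\rho(t+\delta)^{k-1}+o(1))\lambda|Y|$. Choose $\delta$ so
small that $k\rho(t+\delta)^{k-1}<g_0$. By the Chernoff bound a given pair $U,Y$
fails with probability $e^{-\Omega(n\ln n)}$, and there are at most $3^n$ pairs.

(ii) Let $|Y|=y\ge2$. The number $X$ of such constraints is binomial with mean at
most $\rho k^2\lambda y^2/n$. We use $\Pr(X\ge u)\le(eE(X)/u)^u$ with
$u=\zeta\lambda y/k$. This gives the bound $(Cy/n)^u$, where $C=e\rho k^3/\zeta$.
If $2\delta\le1/(eC^2)$, then $Cy/n\le(y/en)^{1/2}$. There are at most $(en/y)^y$
sets of size $y$, so the probability of a failure is at most
\[
\sum_{y\ge2}e^{-(\zeta\lambda/2k-1)y}=o(1).\qedhere
\]
\end{proof}

We now use a closure in the manner of Alekhnovich and Razborov (2003). A set $U$
is {\em closed} if $\deg(i,U)\le g_0\lambda$ for all $i\notin U$. The empty set is
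closed, and so is any intersection of closed sets. Hence every $U$ has a least
closed superset $\cl(U)$, which is monotone in $U$. It is obtained by repeatedly
adding a variable whose degree into the current set exceeds $g_0\lambda$. By (i),
this process cannot make $\lceil\delta n\rceil$ additions when $|U|\le tn+k$. Thus
\begin{equation}
|\cl(U)\setminus U|<\delta n\quad\mbox{when } |U|\le tn+k .
\end{equation}

Let $D=D_1\times\dots\times D_n$ be a nonempty box, which will serve as the
restriction. Call a set $A\subseteq[d]$ {\em loose at $i$} if
$A\cap D_i\cap N(c)\ne\emptyset$ for every context $c$ of $i$, and {\em tight at
$i$} otherwise. A superset of a loose set is loose. For a box $B$, let $T(B)$ be
the set of variables at which its side is tight.

\begin{lemma}
Suppose that (i) and (ii) hold, that $n$ is large, and that $[d]$ is loose at
every variable. Then every box refutation contains a box $B$ that meets $D$ and
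has $|T(B)|>tn$.
\end{lemma}

\begin{proof}
Suppose not. Call a box $B$ {\em live} if some point of $B\cap D$ satisfies all
constraints inside $\cl(T(B))$. The last box is live, since it has no tight side.
Let $B=A_1\times\dots\times A_n$ be the first live box. It meets $D$, so
$|T(B)|\le tn$.

We claim that for every set $X$ of at most $k$ variables, some point of $B\cap D$
satisfies all constraints inside $\cl(T(B)\cup X)$. Put $U=\cl(T(B))$ and
$Y=\cl(T(B)\cup X)\setminus U$. By (4), $|Y|\le\delta n+k\le2\delta n$. By (ii)
and averaging, every nonempty $Y'\subseteq Y$ has a variable that lies in at most
$\zeta\lambda$ of the constraints with two or more variables in $Y'$. Removing such
variables one at a time, we can order $Y$ as $y_1,y_2,\dots$ so that $y_j$ has this
property in $\{y_1,\dots,y_j\}$. Since $U$ is closed,
\[
\deg\big(y_j,\;U\cup\{y_1,\dots,y_{j-1}\}\big)\le g_0\lambda+\zeta\lambda=g_1\lambda .
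\]
Start from a point which shows that $B$ is live, and reassign $y_1,y_2,\dots$ in
turn. At the turn of $y_j$, the constraints just counted and the current values
form a context $c$. Since $y_j\notin T(B)$, we can give $y_j$ a value in
$A_{y_j}\cap D_{y_j}\cap N(c)$. The final point proves the claim.

Taking $X$ to be the scope of any constraint, we see that $B$ is not initial. So
$B$ is derived on some variable $i$. Let $\sigma$ be the point given by the claim
for $X=\{i\}$. The slice of $B$ through $\sigma$ is contained in an earlier box
$B'$. At each variable other than $i$, the side of $B'$ contains that of $B$.
Hence $T(B')\subseteq T(B)\cup\{i\}$, and $\sigma$ shows that $B'$ is live. This
contradicts the choice of $B$.
\end{proof}

\begin{lemma}
Fix an instance that satisfies (i) and (ii), with $n$ large. Let $\mathcal A$ be a
family of subsets of $[d]$ with $[d]\in\mathcal A$. Suppose that $D_1,\dots,D_n$
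are independent random nonempty subsets of $[d]$ such that
\begin{equation}
\Pr(A \mbox{ meets } D_i \mbox{ and is tight at } i)\le\eta\le\tfrac12
\quad\mbox{for all } A\in\mathcal A \mbox{ and all } i .
\end{equation}
If each box of a box refutation has at most $s<tn$ sides outside $\mathcal A$, then
the refutation has length at least $2^{-n}(2\eta)^{-(tn-s)}$.
\end{lemma}

\begin{proof}
By (5), $[d]$ is loose at $i$ with probability at least $\frac12$. Condition each
$D_i$ on this event. The sets remain independent, and the probabilities in (5) at
most double. By Lemma 3, for every outcome some box meets $D$ and has more than
$tn-s$ tight sides belonging to $\mathcal A$. For a given box this has probability
at most $2^n(2\eta)^{tn-s}$. A union bound over the boxes completes the proof.
\end{proof}

If $\eta=O(d^{-b})$ for a constant $b>0$ and $s=o(n)$, the bound in Lemma 4 is at
least $d^{(bt-o(1))n}$. It remains to choose $\mathcal A$ and the sets $D_i$. Let
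$R=\lceil d^{1/k}\rceil$. There are three cases.

\medskip
{\bf Case 1:} {\em the order encoding and nogoods.} All sides are intervals, and we
let $\mathcal A$ be the family of all intervals. Let $\mathcal S$ consist of
$\lfloor d/R\rfloor$ disjoint intervals of length $R$, and choose $D_i$ uniformly
from $\mathcal S$. By (3), a set that contains $D_i$ is loose at $i$. An interval
$A$ can meet at most two members of $\mathcal S$ without containing them. So (5)
holds with $\eta=2/\lfloor d/R\rfloor$, and we can take $b=1-\frac1k$.

\medskip
{\bf Case 2:} {\em the direct encoding.} If a clause has a negative literal of
$x_i$, its side at $i$ has at most one element. Otherwise the side omits exactly
the values named by its positive literals. Let $\mathcal A$ consist of the sets
with at most one element and the sets that omit at most $d^{1-1/k}$ values. Under
the condition in (b), each box has at most $s$ sides outside $\mathcal A$.

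Let $D_i$ consist of $R$ independent uniform values. A set with at most one element
meets $D_i$ with probability at most $R/d$. For the other sets $A\in\mathcal A$, we
apply (3) with $\mathcal S=\{[d]\}$ and obtain
\[
|A\cap N(c)|\ge\tfrac12d^{1-g_1}-d^{1-1/k}\ge\tfrac14d^{1-g_1}
\]
for all contexts $c$. Hence $A$ is tight with probability at most
\[
e^{O(\ln^2n)}\exp\big(-\tfrac14d^{1/k-g_1}\big)\le R/d .
\]
So (5) holds with $\eta=R/d$, and again $b=1-\frac1k$.

\medskip
{\bf Case 3:} {\em the log encoding.} Let $\ell=\lfloor\log_2d\rfloor$, and identify
the values below $2^\ell$ with $\{0,1\}^\ell$. Let $\mathcal A$ consist of the sets
whose intersection with this cube is a subcube or is empty. All sides belong to
$\mathcal A$. Let $D_i$ be a random subcube in which each digit is independently
$0$, $1$ or free, with probability $\frac13$ each. Apply (3) to the family of
subcubes of dimension at least $\ell/k$. Then a set $A\in\mathcal A$ that meets $D_i$
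is loose unless $A\cap D_i$ has dimension less than $\ell/k$.

Suppose that $A$ leaves $f$ of the $\ell$ digits free. The probability that
$A\cap D_i$ is a subcube of dimension $j$ is
\[
\Big(\frac23\Big)^{\ell-f}\binom fj\Big(\frac13\Big)^j\Big(\frac23\Big)^{f-j}
\le\binom\ell j\Big(\frac23\Big)^\ell .
\]
Summing over $j<\ell/k$ gives (5) with $\eta=2^{h(1/k)\ell}(2/3)^\ell$. So
$b=\log_2\frac32-h(\frac1k)$, which is positive for $k\ge8$.

\medskip
In each case we finally take $t$ sufficiently close to $(k^2\rho)^{-1/(k-1)}$.
Hence Theorem 1 is proved.

\section{Proof of Theorem 3}

Only the lower bound remains. The restriction in Section 4 was chosen without
looking at the refutation. Here we start from the long nogoods of the given
refutation and construct a family of partial solutions that avoids them. The family
will be closed under restriction, and its members will be extendable, as in the
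characterization of width by Atserias and Dalmau (2008). The difficulty is that a
refutation can drop a variable and branch on it again any number of times, and so
can steer a randomly chosen partial solution towards its long nogoods.

Fix $0<t<(k\rho)^{-1/(k-1)}$, and put
\[
w=\lfloor tn\rfloor,\qquad \beta=\tfrac15(1-k\rho t^{k-1})>0,\qquad
\xi=d^{-\beta},\qquad\theta=4^{-n}.
\]
Since $\ln d/n^2\to\infty$, every factor $e^{O(n^2)}$ is $d^{o(1)}$.

The number $\deg(i,U)$ is binomial with mean $(k\rho(|U|/n)^{k-1}+o(1))\lambda$. It
deviates from its mean by $\lambda n^{-1/4}$ with probability
$e^{-\Omega(\lambda/\sqrt n)}$, and there are at most $n2^n$ pairs $i,U$. So w.h.p.,
uniformly in $i$ and $U$,
\begin{equation}
\deg(i,U)=\big(k\rho(|U|/n)^{k-1}+o(1)\big)\lambda,\qquad
e(U)=\big(\rho(|U|/n)^k+o(1)\big)n\lambda .
\end{equation}
The second estimate follows by summing the first. We fix scopes that satisfy (6).

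For an assignment $\sigma$ to $U$ and a variable $i\notin U$, write $\sigma+(i,a)$
for its extension by $x_i=a$. Let $N_i(\sigma)$ be the set of values $a$ for which
this extension satisfies all constraints inside $U+i$ that contain $i$. Its
expected size is
\[
L(i,U)=d\,q^{\deg(i,U)} .
\]
W.h.p.\ the following estimates hold for all $U$ with $|U|\le w+k$, all assignments
$\sigma$ to $U$, all distinct $i,j\notin U$ and all values $a\ne a'$:
\begin{gather}
(1-\xi)L(i,U)\le|N_i(\sigma)|\le(1+\xi)L(i,U),\\
|N_j(\sigma+(i,a))\cap N_j(\sigma+(i,a'))|\le(1+\xi)\frac{L(j,U+i)^2}{L(j,U)} .
\end{gather}
Indeed, two distinct tuples of one constraint are both compatible with probability
at most $q^2$, so the left side of (8) has mean at most $L(j,U+i)^2/L(j,U)$. By (6),
this quantity and $L(i,U)$ are both at least $d^{4\beta}$. By Lemma 1 each estimate
fails with probability at most $2\exp(-d^{2\beta}/3)$, and there are only
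$e^{O(n\ln d)}$ estimates. We fix an instance that satisfies (7) and (8).

Define the {\em mass} of a partial solution $\sigma$ on $U$ to be
\[
\mu(\sigma)=d^{-|U|}q^{-e(U)},
\]
and the mass of a family to be the sum of the masses of its members. The empty
assignment has mass $1$, and $\mu(\sigma+(i,a))=\mu(\sigma)/L(i,U)$ for
$a\in N_i(\sigma)$.

The next lemma says that a sparse set of values rarely becomes dense when more
variables are assigned. It is important that the bound is proportional to the
density $z$.

\begin{lemma}
Let $V\subseteq U$, $|U|<w$ and $i\notin U$. Let $\tau$ be a partial solution on $V$,
and let $Z\subseteq N_i(\tau)$ satisfy $z:=|Z|/L(i,V)<\theta$. Then the partial
solutions $\sigma$ on $U$ that extend $\tau$ and satisfy
$|Z\cap N_i(\sigma)|\ge2\theta L(i,U)$ have total mass at most
$10n\xi\theta^{-2}z\,\mu(\tau)$.
\end{lemma}

\begin{proof}
For a function $f$, let
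$\langle f\rangle=\sum_\sigma f(\sigma)\mu(\sigma)/\mu(\tau)$, where the sum is over
the partial solutions on $U$ that extend $\tau$. Put $\pi=L(i,U)/L(i,V)$ and
$\xi'=2n\xi$. For $a\in Z$, let $I_a(\sigma)$ be the indicator of $a\in N_i(\sigma)$.
We claim that, for distinct $a,a'\in Z$,
\begin{equation}
|\langle1\rangle-1|\le\xi',\qquad|\langle I_a\rangle-\pi|\le\xi'\pi,\qquad
\langle I_aI_{a'}\rangle\le(1+\xi')\pi^2 .
\end{equation}
To see this, assign the variables of $U\setminus V$ one at a time in a fixed order.
Suppose that $j$ is being added to the assigned set $W$, and let
$\pi_j=L(j,W+i)/L(j,W)$. Then also $\pi_j=L(i,W+j)/L(i,W)$, so the product of the
$\pi_j$ is $\pi$. The step divides the mass by $L(j,W)$. By (7), the number of values
available for $j$ is $(1\pm\xi)L(j,W)$ in the first sum and $(1\pm\xi)\pi_jL(j,W)$ in
the second. By (8), it is at most $(1+\xi)\pi_j^2L(j,W)$ in the third. Multiplying over
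the steps gives (9).

Now let $X(\sigma)=|Z\cap N_i(\sigma)|/L(i,U)$. By (9),
\[
\langle X\rangle\ge(1-\xi')z,\qquad
\langle X^2\rangle\le(1+\xi')\Big(\frac z{L(i,U)}+z^2\Big).
\]
Therefore
\[
\langle(X-z)^2\rangle\le\frac{(1+\xi')z}{L(i,U)}+4\xi'z^2\le10n\xi z .
\]
If $X\ge2\theta$ then $(X-z)^2>\theta^2$, and the lemma follows.
\end{proof}

\begin{lemma}
Let $\M_0$ be a family of partial solutions, each on at most $w$ variables, with
$\mu(\M_0)\le1/d$. Then there is a nonempty family $\mathcal H$ of partial solutions on
at most $w$ variables with the following properties. It is disjoint from $\M_0$ and
closed under restriction. Each of its members on fewer than $w$ variables can be
extended within $\mathcal H$ to any further variable.
\end{lemma}

\begin{proof}
We use two operations on a family $\M$ of partial solutions on at most $w$ variables.
They resemble the fat faces and degenerate faces used by Evra and Kaufman (2016) in the
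study of high-dimensional expanders.

First, let $\M^*$ be the smallest family containing $\M$ with the following property.
For a partial solution $\tau$ and a variable $i\notin\dom\tau$, put
\[
Z_i(\tau)=\{a:\tau+(i,a)\in\M^*\};
\]
if $|Z_i(\tau)|\ge\theta L(i,\dom\tau)$, then $\tau\in\M^*$. When $\tau$ is added in this
way, its extensions to $i$ in $\M^*$ have total mass at least $\theta\mu(\tau)$. Each
partial solution extends at most $n$ others by one variable. Writing $\mu_j$ for the mass
of the members on exactly $j$ variables, we get
\[
\mu_j(\M^*)\le\mu_j(\M)+\frac n\theta\,\mu_{j+1}(\M^*) .
\]
Hence
\begin{equation}
\mu(\M^*)\le(2n/\theta)^n\mu(\M)=e^{O(n^2)}\mu(\M).
\end{equation}

Second, let $\M'$ consist of the partial solutions $\sigma$ on fewer than $w$ variables
for which there are a restriction $\tau\notin\M^*$ of $\sigma$ and a variable
$i\notin\dom\sigma$ with
\[
|Z_i(\tau)\cap N_i(\sigma)|\ge2\theta L(i,\dom\sigma).
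\]
Since $\tau\notin\M^*$, Lemma 5 applies with $Z=Z_i(\tau)$. Here $z\,\mu(\tau)$ is the
total mass of the members of $\M^*$ of the form $\tau+(i,a)$. We sum over $\tau$, $i$ and
the at most $2^n$ sets $\dom\sigma$, and then use (10). For large $n$ this gives
\begin{equation}
\mu(\M')\le10n^22^n\xi\theta^{-2}\mu(\M^*)\le d^{-\beta/2}\mu(\M).
\end{equation}

Define $\M_{g+1}=\M_g'$ for $g\ge0$, and let $G=\lceil2n/\beta\rceil$. By (11),
$\mu(\M_G)<d^{-n}$. Every partial solution has mass at least $d^{-n}$, so $\M_G$ is empty.
Let $\mathcal H$ consist of the partial solutions on at most $w$ variables that have no
restriction in
\[
\M_0^*\cup\M_1^*\cup\dots\cup\M_{G-1}^* .
\]
Here a partial solution counts as a restriction of itself. Clearly $\mathcal H$ is
disjoint from $\M_0$ and closed under restriction. By (10) and (11), each $\M_g^*$ has mass
less than $1$. So none of them contains the empty assignment, which therefore belongs to
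$\mathcal H$.

Let $\sigma\in\mathcal H$ be defined on $U$, with $|U|<w$, and let $i\notin U$. Suppose that
$a\in N_i(\sigma)$ and $\sigma+(i,a)\notin\mathcal H$. Then $\tau+(i,a)\in\M_g^*$ for some
$g<G$ and some restriction $\tau$ of $\sigma$. We have $\tau\notin\M_g^*$ and
$\sigma\notin\M_{g+1}$. So each pair $g,\tau$ accounts for fewer than $2\theta L(i,U)$ values
$a$, and the total number of such values is less than
\[
G\,2^n\cdot2\theta L(i,U)<\tfrac12L(i,U).
\]
By (7), some $a\in N_i(\sigma)$ gives an extension in $\mathcal H$.
\end{proof}

Now take any nogood refutation. Let $\M_0$ be the family of its nogoods that are partial
solutions on exactly $w$ variables. Suppose that $\mu(\M_0)\le1/d$, and let $\mathcal H$ be
given by Lemma 6. The last nogood is the empty assignment, so it lies in $\mathcal H$. Let
$\sigma$ be the first nogood that lies in $\mathcal H$. Since $\sigma\notin\M_0$, it assigns
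fewer than $w$ variables.

By (7), $\sigma$ extends to a partial solution that covers the scope of any given
constraint. So $\sigma$ is not initial, and it is derived on some variable $i$. If
$i\notin\dom\sigma$, extend $\sigma$ to $i$ within $\mathcal H$; otherwise keep $\sigma$. In
either case some restriction of the resulting assignment is an earlier nogood. That nogood
lies in $\mathcal H$, which is a contradiction.

Therefore $\mu(\M_0)>1/d$. By (6), each member of $\M_0$ has mass $d^{-(\varphi(t)+o(1))n}$.
So the refutation has length at least $d^{(\varphi(t)-o(1))n}$. As $t$ approaches
$(k\rho)^{-1/(k-1)}$, the value $\varphi(t)$ approaches $\gamma$. Hence Theorem 3 is proved.

\section{The Relation between Learning and Backtracking}

A run of a clause learning solver on an unsatisfiable formula yields a resolution
refutation whose length is at most the running time multiplied by a polynomial in the
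input size (Beame et al., 2004). This assumes that the solver introduces no new variables
and reasons only by resolution. So Theorem 1(a) bounds the running time of every such
solver on the order encoding, whatever its branching rule, restart policy or memory. As
$\rho$ decreases to $1$, the exponents approach the following values.
\begin{center}
\begin{tabular}{l|cccc}
arity $k$ & $2$ & $3$ & $10$ & $100$\\ \hline
lower bound with unlimited learning, $\gamma'$ & $0.125$ & $0.222$ & $0.540$ & $0.902$\\
upper bound by backtracking, $\gamma$ & $0.250$ & $0.385$ & $0.697$ & $0.945$
\end{tabular}
\end{center}
For binary constraints, learning can at best reduce the backtracking bound to its square
root. For large $k$ it changes the exponent very little. Both exponents are proportional
to $\rho^{-1/(k-1)}$, so both are largest next to the threshold. For the log encoding, which
has about $N=n\log_2d$ Boolean variables, Theorem 1(c) gives $(3/2)^{(1-\varepsilon)N}$ when
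$k$ is large. Thus Model RB attains the same base as the construction of Beck and
Impagliazzo (2013), although its clauses have logarithmic width.

Theorem 1 also applies to the forced satisfiable instances of Xu et al.\ (2007), in which
each constraint is conditioned to accept a hidden assignment. For these instances, the same
bounds hold for every derivation of a nogood $x_i=a$ on a single variable. Indeed, the
scopes are unchanged. The entries other than the hidden ones remain negatively associated,
and each is compatible with probability $q(1-O(d^{-k}))$, so (3) still holds. Now set
$D_i=\{a\}$. The set $\{i\}$ is closed, by (ii) and $\zeta\le g_0$, so the last box of the
derivation is live. The proofs of Lemmas 3 and 4 then apply with $s+1$ in place of $s$.
Thus proving that even one value is wrong is subject to the full lower bound.

\section{Conclusions and Future Work}

We have shown that, for nogood learning and for resolution on the order encoding, hard
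instances of Model RB persist with probability tending to $1$ at every constant density
ratio above the threshold. For large arity their cost is close to that of exhaustive search.
When $\ln d=\omega(n^2)$, the cost of nogood refutations is, like the threshold itself, given
by a first moment: its exponent is that of the largest expected number of partial solutions
on a set of variables.

Two questions are left open. The first is whether the exponent is exactly $\gamma$ when
$\alpha$ is constant. The proof of Theorem 3 loses a factor $e^{O(n^2)}$ in each round and
gains only a power of $d$, so it does not reach that case. The second is whether the
condition in Theorem 1(b) can be dropped. Lemma 3 holds for arbitrary boxes, but we do not
know a restriction that satisfies (5) with a useful $\eta$ for sides of every intermediate
size.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

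Alekhnovich, M., \& Razborov, A. (2003). Lower bounds for polynomial calculus:
Non-binomial case. {\em Proc.\ Steklov Institute of Mathematics}, 242.

Atserias, A. (2026). Hard clique formulas for resolution. arXiv:2601.12503.

Atserias, A., Bonacina, I., de Rezende, S., Lauria, M., Nordstr\"om, J., \& Razborov, A.
(2021). Clique is hard on average for regular resolution. {\em Journal of the ACM}, 68(4).

Atserias, A., \& Dalmau, V. (2008). A combinatorial characterization of resolution width.
{\em Journal of Computer and System Sciences}, 74(3).

Atserias, A., Lauria, M., \& Nordstr\"om, J. (2016). Narrow proofs may be maximally long.
{\em ACM Transactions on Computational Logic}, 17(3).

Beame, P., Kautz, H., \& Sabharwal, A. (2004). Towards understanding and harnessing the
potential of clause learning. {\em Journal of Artificial Intelligence Research}, 22.

Beame, P., \& Pitassi, T. (1996). Simplified and improved resolution lower bounds.
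In {\em Proc.\ FOCS}.

Beck, C., \& Impagliazzo, R. (2013). Strong ETH holds for regular resolution.
In {\em Proc.\ STOC}.

Cheeseman, P., Kanefsky, B., \& Taylor, W. (1991). Where the really hard problems are.
In {\em Proc.\ IJCAI}.

Dubhashi, D., \& Ranjan, D. (1998). Balls and bins: A study in negative dependence.
{\em Random Structures and Algorithms}, 13(2).

Evra, S., \& Kaufman, T. (2016). Bounded degree cosystolic expanders of every dimension.
In {\em Proc.\ STOC}.

Joag-Dev, K., \& Proschan, F. (1983). Negative association of random variables with
applications. {\em Annals of Statistics}, 11(1).

Lauria, M., Pudl\'ak, P., R\"odl, V., \& Thapen, N. (2017). The complexity of proving that
a graph is Ramsey. {\em Combinatorica}, 37(2).

Li, L., Liu, T., \& Xu, K. (2008). Exact phase transition of backtrack-free search with
implications on the power of greedy algorithms. arXiv:0811.3055.

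Mitchell, D. (2002). Resolution complexity of random constraints. In {\em Proc.\ CP}.

Mitchell, D. (2003). Resolution and constraint satisfaction. In {\em Proc.\ CP}.

Molloy, M., \& Salavatipour, M. (2007). The resolution complexity of random constraint
satisfaction problems. {\em SIAM Journal on Computing}, 37(3).

Pudl\'ak, P., \& Impagliazzo, R. (2000). A lower bound for DLL algorithms for $k$-SAT.
In {\em Proc.\ SODA}.

Tamura, N., Taga, A., Kitagawa, S., \& Banbara, M. (2009). Compiling finite linear CSP into
SAT. {\em Constraints}, 14(2).

Walsh, T. (2000). SAT v CSP. In {\em Proc.\ CP}.

Williams, C., \& Hogg, T. (1994). Exploiting the deep structure of constraint problems.
{\em Artificial Intelligence}, 70.

Xu, K., Boussemart, F., Hemery, F., \& Lecoutre, C. (2007). Random constraint satisfaction:
Easy generation of hard (satisfiable) instances. {\em Artificial Intelligence}, 171.

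Xu, K., \& Li, W. (2000). Exact phase transitions in random constraint satisfaction
problems. {\em Journal of Artificial Intelligence Research}, 12, 93--103.

Xu, K., \& Li, W. (2006). Many hard examples in exact phase transitions.
{\em Theoretical Computer Science}, 355, 291--302.

Xu, K., \& Zhou, G. (2023). SAT requires exhaustive search. arXiv:2302.09512.

\endgroup
\end{document}
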